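# How much of its past does a deep linear network remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training dynamic is *intrinsic* when the future of the predictor depends on its past only through its current value. For linear networks this requires special initializations. We ask how much of the past matters at standard ones, and find that for wide networks all of it does. Consider a three-layer linear network with scalar output, width $N$ and Gaussian initialization. Suppose that two training histories with $r$ derivatives lead to the same weights, or merely to the same response to further training. We prove that they are $O(N^{-r})$-close, and that this rate is optimal. As $N\to\infty$, the response determines the history even when the initialization is unknown. At every larger depth, the initial and final weights determine the history up to $O((\log N)^{-r})$. Two-layer networks and orthogonally initialized networks have no such property at any width.

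## 1 Introduction

A linear network with $m$ inputs and one output computes a vector $z\in\mathbb R^m$, whatever its size. Its remaining degrees of freedom do not affect its predictions, but they can affect how it learns. We study what training writes into them.

**Intrinsic dynamics.** Under gradient flow, $z=\phi(\theta)$ obeys $\dot z=-M(\theta)\nabla f(z)$, with $M=\partial\phi\,\partial\phi^\top$. Marcotte, Peyré and Gribonval (2026) ask when $M(\theta(t))$, or $\theta(t)$ itself, is a function of $z(t)$ and of the initialization $\theta_0$. The route taken to reach $z(t)$ is then irrelevant. For linear networks they obtain intrinsic dynamics from relaxed balanced initializations.

The two-layer case is now well understood. Wide Gaussian networks are approximately intrinsic (Tu et al., 2024), the flow always closes on a covariance matrix of fixed size (Zhang and Peyré, 2026), and Tao (2026) classifies exact closure for wide full-rank factors. For deeper networks, Yi and You (2026) show that the classical conservation laws are generically the only ones. The known infinite-width descriptions use infinitely many variables or memory kernels (Chizat et al., 2024; Chen, 2023). These results do not say which features of the past survive.

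**Recovering a path from an endpoint.** Whether different runs can produce the same weights matters for proofs of learning and for unlearning (Jia et al., 2021; Thudi et al., 2022), where it is studied for discrete steps. Wang (2026) compares learning states through their responses to further training, as in observability theory. Mathematically, the closest precedent is the theorem that the signature of a path determines it up to backtracking (Hambly and Lyons, 2010), together with its inversion by hyperbolic development (Lyons and Xu, 2017). We show that a wide network computes a perturbed hyperbolic development of its own gradients, at all scales up to a cutoff set by the width.

**Our main contributions.** We introduce the *resolution* with which the final weights determine the history (Definition 2.3). We prove a dimension-free stability estimate for an inverse problem (Theorem 2.6), and deduce a deterministic criterion for recovering the history (Theorem 2.8). This gives the optimal resolution $N^{-r}$ at depth three and a vanishing resolution at all larger depths (Theorem 3.3). Finally, at depth three, the memory is visible in the dynamics of $z$ alone (Theorem 3.4). From a common Gaussian initialization,
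$$
\text{Same future}\iff\text{Same weights}\implies\text{Same past, up to }O(N^{-r}).
$$

## 2 Histories of linear networks

Fix integers $L,m,r\ge2$ and a real number $K\ge4^L$. Constants $C,c>0$ depend only on these four numbers, and never on the width $N$. Matrices carry the operator norm. The dot product is extended bilinearly to complex vectors.

Let $\theta=(U_1,\dots,U_L)$, with $U_1\in\mathbb R^{N\times m}$, $U_L\in\mathbb R^{1\times N}$ and the other layers of size $N\times N$. Put
$$
\|\theta\|=\max_i\|U_i\|,\qquad z=(U_L\cdots U_1)^\top,\qquad q_i=(U_L\cdots U_{i+1})^\top,\qquad q_L=1 .
$$
Gradient flow on a possibly time-dependent loss $f_t(z)$ reads
$$
\dot U_i=q_i\,(U_{i-1}\cdots U_1a)^\top,\qquad a(t)=-\nabla f_t(z(t)). \tag{1}
$$
Every piecewise continuous *control* $a$ arises in this way. Reversing time and the sign of $a$ *rewinds* the trajectory.

### 2.1 Histories and futures

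The endpoint of (1) cannot record the speed at which the trajectory was run, so we fix a clock. Let $\kappa(\theta)=1$ if $L\le3$, and $\kappa(\theta)=(\sum_{j=3}^L|q_j|^2)^{1/2}\ge1$ otherwise. When $a$ does not vanish, use the time $s\in[0,1]$ with $ds$ proportional to $\kappa|a|\,dt$. Then (1) becomes
$$
U_i'=q_i\,p_{i-1}^\top,\qquad p_i=U_i\cdots U_1\,b/\kappa(\theta),\qquad b(s)=\ell\,\tau(s). \tag{2}
$$
Here $\tau=a/|a|$ is the descent direction and $\ell=\int\kappa|a|\,dt$ is the total amount of training. Write $\theta_b$ for the solution of (2) starting at $\theta_0$.

**Definition 2.1 (Admissible history).** The set $\mathcal H(\theta_0)$ consists of the functions $b=\ell\tau$, with $|\tau|\equiv1$, such that
$$
K^{-1}\le\ell\le K,\qquad\|\tau\|_{H^r(0,1)}\le K,\qquad\sup_{s\in[0,1]}\|\theta_b(s)\|\le K .
$$

**Example 2.2 (A fixed loss).** Let $f$ be smooth and bounded below, and train for a time $T$ from $\|\theta_0\|\le3$. Energy dissipation gives $\|\theta(t)-\theta_0\|^2\le T(f(z(0))-\inf f)$. Hence $\theta$ and its time derivatives are bounded independently of $N$. Since $\dot a=-\nabla^2f\,Ma$, the norm $|a|$ decays at most exponentially. The history is therefore admissible, with $K$ depending on $f$, $T$ and a lower bound on $|a(0)|$, but not on $N$.

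By Gronwall's lemma, $\sup_s\|\theta_b(s)-\theta_{\tilde b}(s)\|\le C\|b-\tilde b\|_{L^2}$. Recovering $b$ thus recovers every past parameter and every past predictor.

**Definition 2.3 (Resolution).**
$$
\operatorname{Res}(\theta_0)=\sup\big\{\|b-\tilde b\|_{L^2}:\ b,\tilde b\in\mathcal H(\theta_0),\ \theta_b(1)=\theta_{\tilde b}(1)\big\}.
$$

**Definition 2.4 (Same future).** Two parameters have the *same future* if, for every control, the solutions of (1) starting from them have the same $z(t)$ as long as both exist.

Since $\dot z=M(\theta)a$, an intrinsic metric makes the future a function of the current $z$ and of $\theta_0$. We will find the opposite behavior.

### 2.2 An inverse problem

Let $E\supset\mathbb R^m$ be a finite-dimensional Euclidean space and let $o\perp\mathbb R^m$ be a unit vector. Let $b=\ell\tau$ satisfy the first two bounds of Definition 2.1.

**Definition 2.5 (Test system).** A *test system* for $b$, with constant $K'$, is an equation with a complex parameter $x$,
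$$
Y'=\mathcal A(s,x)Y,\qquad Y(0)=o,\qquad \mathcal A=x\,(b\nu^\top+\nu b^\top)+A+x^{-1}B,
$$
whose real coefficients $\nu(s),A(s),B(s)$ satisfy:

1. $|\nu|=1$, $\nu\perp\mathbb R^m$ and $o\cdot\nu(0)\ge1/K'$;
2. $\|\nu\|_{H^2},\ \|A\|_{W^{1,\infty}},\ \|B\|_{L^\infty}\le K'$;
3. $A$ is symmetric, vanishes on $\mathbb R^m\cap\tau^\perp$, and $y\cdot Ay=0$ for $y\in\operatorname{span}(\tau,\nu)$.

For $\nu=o$ and $A=B=0$, this is the hyperbolic development of $\int b$ at scale $x$. From now on, $\Delta$ denotes a quantity with a tilde minus the same quantity without it. The next theorem is proved in Appendix A.

**Theorem 2.6.** *Consider test systems for $b$ and $\tilde b$, and let $\varepsilon\in[0,1]$. Assume that*
$$
|\Delta\nu(s)|+\|\Delta A(s)\|+\|\Delta B(s)\|\le K'\eta(s),\qquad\eta(s):=\varepsilon+|\Delta b(s)|+\int_s^1|\Delta b|, \tag{3}
$$
*and that $|\Delta Y(1,x)|\le\varepsilon$ for $1\le|x|\le R$. If $R\ge C$, then*
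$$
\|\Delta b\|_{L^2}\le C\big(R^{-r}\|\Delta b^{(r)}\|_{L^2}+\varepsilon\big).
$$
*Here $C$ also depends on $K'$, but not on $\dim E$.*

### 2.3 Expansion implies history recoverability

Let $L\ge3$ and $\theta_0=(U_i^0)$. We define increasing subspaces $\mathcal K_i^j$ of each hidden layer $1\le i\le L-1$. Start from $\mathcal K_1^0=\operatorname{range}U_1^0$, $\mathcal K_{L-1}^0=\operatorname{range}U_L^{0\top}$, and $\mathcal K_i^0=\{0\}$ otherwise. With $\mathcal K_0^j=\mathcal K_L^j=\mathcal K_i^{-1}=\{0\}$, set
$$
\mathcal K_i^{j+1}=\mathcal K_i^j+U_i^0\mathcal K_{i-1}^j+U_{i+1}^{0\top}\mathcal K_{i+1}^j,\qquad \mathcal E_i^j=\mathcal K_i^j\cap(\mathcal K_i^{j-1})^\perp .
$$

**Definition 2.7 (Expanding initialization).** We call $\theta_0$ *$k$-expanding* if $\|\theta_0\|\le3$, $\|U_L^0\|\ge\frac12$, and
$$
\operatorname{dist}\big(U_i^0y+U_{i+1}^{0\top}y',\ \mathcal K_i^j\big)\ge\tfrac12\big(|y|^2+|y'|^2\big)^{1/2}
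$$
for all $1\le i\le L-1$, $0\le j\le k$, $y\in\mathcal E_{i-1}^j$ and $y'\in\mathcal E_{i+1}^j$.

In words, forward and backward propagation keep producing new directions for $k$ rounds. This suffices to read a test system off the weights (see Appendix B).

**Theorem 2.8.** *Let $L\ge3$ and $n\ge C$, and let $\theta_0$ be $(L-2)n$-expanding. If $b,\tilde b\in\mathcal H(\theta_0)$ satisfy $\|\theta_b(1)-\theta_{\tilde b}(1)\|\le1/n!$, then*
$$
\|\Delta b\|_{L^2}\le Cn^{-r}\|\Delta b^{(r)}\|_{L^2}+Ce^{-n/2}.
$$
*In particular, $\operatorname{Res}(\theta_0)\le Cn^{-r}$.*

## 3 Application to Gaussian and orthogonal initializations

A *Gaussian initialization* has independent $\mathcal N(0,1/N)$ entries in every layer. Up to a change of variables, this is the feature-learning scaling of Chizat et al. (2024).

### 3.1 The resolution of a wide network

The next two propositions, proved in Appendix C, give upper and lower bounds respectively.

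**Proposition 3.1.** *Assume $16(m+1)(k+1)\le N$ if $L=3$, and $16(m+1)2^{k+1}\le N$ if $L\ge4$. Then a Gaussian initialization is $k$-expanding with probability at least $1-Ce^{-cN}$.*

**Proposition 3.2.** *Let $\|\theta_0\|\le3$. If some continuous map into $\mathbb R^d$, $d\ge1$, is injective on $\{\theta_b(1):b\in\mathcal H(\theta_0)\}$, then $\operatorname{Res}(\theta_0)\ge cd^{-r}$.*

At depth three the conservation laws leave only $O(N)$ free coordinates, so the two bounds match (see Appendix D).

**Theorem 3.3.** *With probability at least $1-Ce^{-cN}$, a Gaussian initialization satisfies*
$$
\begin{aligned}
cN^{-r}&\le\operatorname{Res}(\theta_0)\le CN^{-r}&&\text{if }L=3,\\
cN^{-2r}&\le\operatorname{Res}(\theta_0)\le C(\log N)^{-r}&&\text{if }L\ge4.
\end{aligned}
$$
*In contrast, let $\|\theta_0\|\le3$, and suppose that $L=2$ or that $U_2^0,\dots,U_{L-1}^0$ are multiples of orthogonal matrices. Then $\operatorname{Res}(\theta_0)\ge c$ at every width.*

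The upper bounds hold for all admissible histories at once, including histories chosen after seeing $\theta_0$.

### 3.2 The future determines the past

The history might be stored in rotations of the hidden layers, which no later prediction can detect. It might also be readable only by comparison with $\theta_0$. At depth three, neither is the case (see Appendix E).

**Theorem 3.4.** *Let $L=3$. There are sets $\mathcal T_N$ of initializations, of Gaussian probability tending to one, and numbers $\varepsilon_N\to0$ with the following property. Let $\theta_0,\tilde\theta_0\in\mathcal T_N$, $b\in\mathcal H(\theta_0)$ and $\tilde b\in\mathcal H(\tilde\theta_0)$. If the two endpoints have the same future, then:*

*(i) $\|b-\tilde b\|_{L^2}\le\varepsilon_N$;*

*(ii) if moreover $\tilde\theta_0=\theta_0$, the endpoints are equal and $\|b-\tilde b\|_{L^2}\le CN^{-r}$.*

Consequently, any variable that predicts the response of $z$ to all further training must encode the whole past, up to an error that vanishes with the width. Since equal parameters have the same future, (i) also shows that a single checkpoint determines its history up to $\varepsilon_N$.

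## Conclusion

With two layers or orthogonal hidden layers, the state of a linear network has a dimension bounded independently of the width. One Gaussian square layer is enough for that state to resolve the entire training history, at the best rate its dimension allows.

These are identifiability results for smooth histories and a scalar output. They use exact or very precise weights, and we give no efficient reconstruction algorithm. For $L\ge4$, the optimal rate and the analogue of Theorem 3.4 remain open.

## A Proof of Theorem 2.6

We use WKB approximations to extract a Fourier transform of $\Delta b$ from $\Delta Y(1,x)$. The nonlinear terms are absorbed by an exponential weight, an idea of Bukhgeim and Klibanov (1981).

Write $x=\sigma+i\omega$, with $\sigma\ge0$ and $|x|\ge1$. Constants are independent of $\sigma$ unless written $C_\sigma$. Set
$$
J=\tau\nu^\top+\nu\tau^\top,\qquad e_\pm=(\nu\pm\tau)/\sqrt2,\qquad\varrho=o\cdot\nu(0).
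$$
Then $Je_\pm=\pm e_\pm$, and $J$ vanishes on $\{e_+,e_-\}^\perp$. By (3), $\Delta e_\pm=O(\eta)$ and $\Delta\mathcal A=O(|x|\eta)$. Every solution of the adjoint equation $\chi'+\mathcal A^\top\chi=0$ satisfies
$$
\chi(1)\cdot\Delta Y(1)=\int_0^1\chi\cdot\Delta\mathcal A\,\tilde Y\,ds. \tag{4}
$$

**Step 1: Growing solutions.** The Hermitian part of $\mathcal A$ has norm at most $\sigma\ell+C$. Hence the propagator satisfies $\|\Phi(s,t)\|\le Ce^{\sigma\ell(s-t)}$ for $t\le s$.

The vector $e_\pm'+Ae_\pm$ is orthogonal to $e_\pm$. So there is $w_\pm\perp e_\pm$, bounded in $H^1$, with $\ell(J\mp1)w_\pm=-(e_\pm'+Ae_\pm)$. The function $\chi_\pm=e^{\mp x\ell s}(e_\pm+w_\pm/x)$ then satisfies
$$
|\chi_\pm'+\mathcal A^\top\chi_\pm|\le Ce^{\mp\sigma\ell s}(1+|w_\pm'|)/|x| .
$$
Integrating the derivative of $\chi_\pm(s)^\top\Phi(s,t)$ from $t$ to $s$ gives
$$
e_\pm(s)^\top\Phi(s,t)=e^{\pm x\ell(s-t)}e_\pm(t)^\top+O\big(e^{\sigma\ell(s-t)}/|x|\big). \tag{5}
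$$
Since $e_\pm(0)\cdot o=\varrho/\sqrt2$, it follows that
$$
\nu\cdot Y(s)=\varrho\cosh(x\ell s)+O(e^{\sigma\ell s}/|x|). \tag{6}
$$

Now let $x$ be real. The vector $\beta=Y-(e_+\cdot Y)e_+$ obeys $\beta'=x\ell J\beta+O(|Y|)$, and $\beta\cdot J\beta\le0$. Thus $|\beta|'\le Ce^{x\ell s}$, and
$$
Y(s)=\tfrac{\varrho}{\sqrt2}e^{x\ell s}\big(e_+(s)+O(x^{-1}+e^{-x\ell s})\big). \tag{7}
$$

**Step 2: Bounded adjoint solutions.** Transport an orthonormal basis of $\mathbb R^m\cap\tau(0)^\perp$ by $e'=-(e\cdot\tau')\tau$. It remains an orthonormal basis of $\mathbb R^m\cap\tau(s)^\perp$. We claim that, for $\sigma\ge C$, each of its vectors $e$ gives an adjoint solution with
$$
\chi=e+O(1/|x|)\quad\text{uniformly on }[0,1]. \tag{8}
$$
We have $Je=Ae=0$ and $J\nu=\tau$. Therefore $e+(e\cdot\tau')\nu/(\ell x)$ solves the adjoint equation up to an error $O(1/|x|)$ in $L^1$. It remains to solve $\chi'+\mathcal A^\top\chi=h$ with $\|\chi\|_\infty\le C\|h\|_{L^1}$.

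Write $\chi=\alpha e_-+\beta$ with $e_-\cdot\beta=0$, and impose $\alpha(1)=0$ and $\beta(0)=0$. Then $\alpha'=x\ell\alpha+O(|\chi|+|h|)$ and $|\beta|'\le C|\chi|+|h|$. Integrating the first relation backward and the second forward yields
$$
\|\alpha\|_\infty\le C\sigma^{-1}\|\chi\|_\infty+C\|h\|_{L^1},\qquad\|\beta\|_\infty\le C(\|\alpha\|_\infty+\|h\|_{L^1}).
$$
For large $\sigma$ this is the required bound. It implies uniqueness, and hence existence, because there are $\dim E$ linear boundary conditions.

**Step 3: Comparison of the lengths.** Put
$$
\mathcal R=\varepsilon+R^{-1/2}\|\Delta b\|_\infty+R^{-1}\|\Delta b'\|_{L^2}.
$$
At $x=R$ and $s=1$, (7) and $|\Delta Y(1)|\le1$ give
$$
\varrho e^{R\ell}\big(e_+(1)+O(1/R)\big)=\tilde\varrho e^{R\tilde\ell}\big(\tilde e_+(1)+O(1/R)\big).
$$
Comparing norms and directions, we get
$$
|\Delta\ell|+|\Delta\tau(1)|\le C/R. \tag{9}
$$

To improve the bound on $\Delta\ell$, apply (4) at $x=R$ with $\chi(s)=\Phi(1,s)^\top e_+(1)$. By (9),
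$$
e_+\cdot(\tilde\ell\tilde J-\ell J)\tilde e_+=\Delta\ell\;e_+\cdot\tilde e_+=\Delta\ell+O(\eta/R).
$$
By (5) and (7), the integrand of (4) is therefore
$$
\tfrac{\tilde\varrho}{\sqrt2}Re^{R\ell}e^{Rs\Delta\ell}\Big[\Delta\ell+O\big(\eta(s)(R^{-1}+e^{-R\tilde\ell s})\big)\Big].
$$
As $e^{Rs\Delta\ell}\in[c,C]$, integration gives
$$
|\Delta\ell|\le C(\varepsilon+\|\eta\|_\infty/R)\le C\mathcal R. \tag{10}
$$

**Step 4: The normal component.** Let $\|g\|_\sigma=\|e^{\sigma\tilde\ell s}g\|_{L^2(0,1)}$. Fubini's theorem gives $\int_0^1e^{\sigma\tilde\ell s}\eta\le2\|\Delta b\|_\sigma+C_\sigma\varepsilon$.

Take $\chi$ as in (8), and put $F=e\cdot\Delta b=e\cdot\tilde b$. Since $e$ is orthogonal to $b$, $\nu$ and $\tilde\nu$,
$$
\chi\cdot\Delta\mathcal A\,\tilde Y=xF\,(\tilde\nu\cdot\tilde Y)+O(\eta e^{\sigma\tilde\ell s}).
$$
For $C\le\sigma\le R/2$ and $|\omega|\le R/2$, (4) and (6) now imply
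$$
|I(x)|\le\frac{C\|\Delta b\|_\sigma+C_\sigma\varepsilon}{|x|},\qquad I(x):=\int_0^1\cosh(x\tilde\ell s)F(s)\,ds. \tag{11}
$$

We can write $I(x)=\frac12\int_{-1}^1e^{i\omega\tilde\ell s}e^{\sigma\tilde\ell s}F(|s|)\,ds$. By Plancherel's theorem, the $L^2(d\omega)$ norm of $I$ is at least $c\|F\|_\sigma$. One integration by parts and Plancherel's theorem bound its norm on $|\omega|>R/2$ by $C_\sigma\mathcal R$. On $|\omega|\le R/2$ we use (11) and $\int|x|^{-2}d\omega=\pi/\sigma$.

Let $\vartheta(s)\in[0,\pi]$ be the angle between $\tau$ and $\tilde\tau$. The sum of $F^2$ over the normal basis is $\tilde\ell^2\sin^2\vartheta$. We obtain
$$
\|\sin\vartheta\|_\sigma\le C\sigma^{-1/2}\|\Delta b\|_\sigma+C_\sigma\mathcal R. \tag{12}
$$

**Step 5: Conclusion.** We first check that $\|\Delta\tau\|_\sigma\le C\|\sin\vartheta\|_\sigma$. Where $\vartheta\le\pi/2$ we have $|\Delta\tau|\le\sqrt2\sin\vartheta$. The function $\vartheta$ is $C$-Lipschitz, and $\vartheta(1)\le\pi/6$ by (9). If it reaches $\pi/2$, let $s_*$ be the last time it does. Then $\vartheta\in[\pi/3,\pi/2]$ on an interval $[s_*,s_*+c]\subset[0,1]$. Since the weight is increasing,
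$$
\int_0^{s_*}e^{2\sigma\tilde\ell s}|\Delta\tau|^2\le4e^{2\sigma\tilde\ell s_*}\le C\|\sin\vartheta\|_\sigma^2,
$$
which proves the inequality.

Combining it with (10) and (12) gives $\|\Delta b\|_\sigma\le C\sigma^{-1/2}\|\Delta b\|_\sigma+C_\sigma\mathcal R$. Fixing $\sigma$ large, we get $\|\Delta b\|_{L^2}\le C\mathcal R$.

Finally, use the standard interpolation inequality
$$
h^{1/2}\|g\|_\infty+h\|g'\|_{L^2}\le C\big(\|g\|_{L^2}+h^r\|g^{(r)}\|_{L^2}\big),\qquad0<h\le1 .
$$
With $h=D/R$ and $1\le D\le R$, it yields
$$
\mathcal R\le\varepsilon+CD^{-1/2}\big(\|\Delta b\|_{L^2}+D^rR^{-r}\|\Delta b^{(r)}\|_{L^2}\big).
$$
Taking for $D$ a large constant absorbs $\|\Delta b\|_{L^2}$ and proves the theorem. ∎

## B Proof of Theorem 2.8

Put $k=(L-2)n$. Given $x\in\mathbb C$, set $x_2=x$ and $x_3=\dots=x_{L-1}=1$. For $i\le j$ let $c_{ij}=x_{i+1}\cdots x_j$. Thus $c_{ij}=x$ if $i=1<j$, and $c_{ij}=1$ otherwise.

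**Step 1: A test system.** The following system describes a chain of extra neurons, one per hidden layer, linked by the weights $x_i$ and infinitesimally coupled to the network. Let $Y=(\zeta_1,\dots,\zeta_{L-1},\xi_1,\dots,\xi_{L-1})$, where $\zeta_i$ has the size of $p_{i-1}$ and $\xi_j$ that of $q_{j+1}$. Consider
$$
\zeta_i'=p_{i-1}\sum_{j\ge i}c_{ij}\,q_{j+1}\cdot\xi_j,\qquad\xi_j'=q_{j+1}\sum_{i\le j}c_{ij}\,p_{i-1}\cdot\zeta_i. \tag{13}
$$
Identify $\mathbb R^m$ with the slot $\zeta_1$, and let $o$ be the unit vector of the scalar slot $\xi_{L-1}$.

The coefficient of $x$ in (13) is $b\nu^\top+\nu b^\top$, where $\nu$ has $\zeta$-part zero and $\xi$-part $(0,q_3,\dots,q_L)/\kappa$. The remaining matrix $A$ is symmetric and exchanges the $\zeta$- and $\xi$-slots. It sends $e\in\mathbb R^m$ to $(p_0\cdot e)q_2$ in the slot $\xi_1$, where $\nu$ vanishes. Moreover $o\cdot\nu=1/\kappa$, and $\theta_b$ is bounded in $W^{2,\infty}$. Hence (13) is a test system with $B=0$ and $K'=C$.

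Gronwall's lemma, run backward, gives $\|\Delta\theta(s)\|\le C(1/n!+\int_s^1|\Delta b|)$. So (3) holds for every $\varepsilon\ge1/n!$.

**Step 2: Training stays near the spaces $\mathcal K_i^k$.** Let $d_j(s)$ be the largest distance from $p_i(s)$ or $q_i(s)$ to $\mathcal K_i^j$, over $1\le i\le L-1$. By (2),
$$
\begin{aligned}
p_i(s)&=U_i^0p_{i-1}(s)+\int_0^s\big(p_{i-1}(t)\cdot p_{i-1}(s)\big)q_i(t)\,dt,\\
q_i(s)&=U_{i+1}^{0\top}q_{i+1}(s)+\int_0^s\big(q_{i+1}(t)\cdot q_{i+1}(s)\big)p_i(t)\,dt.
\end{aligned}
$$
Since $U_1^0p_0\in\mathcal K_1^0$, induction on $i$ gives $\operatorname{dist}(p_i(s),\mathcal K_i^{j+i-1})\le C\int_0^sd_j$. The same argument applies to the $q_i$, starting from $i=L-1$. Thus $d_{j+L-2}(s)\le C\int_0^sd_j$, and
$$
\sup_sd_k(s)\le C^n/n!. \tag{14}
$$

**Step 3: Test vectors.** Let $|x|\le1$. We construct $v_1,\dots,v_{L-1}\in\mathbb C^N$ with $|v_i|\le13^{k+2}$, $U_1^{0\top}v_1=0$ and $U_L^0v_{L-1}=1$, such that the following holds at level $j=k$:
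$$
U_i^{0\top}v_i-x_iv_{i-1}\perp\mathcal K_{i-1}^j,\qquad U_i^0v_{i-1}-x_iv_i\perp\mathcal K_i^j\qquad(2\le i\le L-1). \tag{15}
$$
At level $-1$, take $v_{L-1}=U_L^{0\top}/\|U_L^0\|^2$ and all other $v_i=0$.

Suppose (15) holds at level $j-1$. We add to each $v_i$ a vector $w_i$ in the complexification of $\mathcal E_i^{j+1}$. As $w_i\perp\mathcal K_i^j$, the conditions already obtained are preserved. The new ones prescribe the linear form
$$
(y,y')\in\mathcal E_{i-1}^j\times\mathcal E_{i+1}^j\ \longmapsto\ w_i\cdot(U_i^0y+U_{i+1}^{0\top}y'),
$$
and the prescribed form has norm at most $4\sqrt2\max_l|v_l|$. By Definition 2.7, there is a solution with $|w_i|\le12\max_l|v_l|$. Iterating for $j=0,\dots,k$ gives the vectors.

**Step 4: Reading the test system off the weights.** Define
$$
\hat\zeta_i=(U_i-U_i^0)^\top v_i,\qquad\hat\xi_j=(U_{j+1}-U_{j+1}^0)v_j\quad(j\le L-2),\qquad\hat\xi_{L-1}=U_Lv_{L-1}.
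$$
Then $\hat Y(0)=o$, and $\hat\zeta_i'=(q_i\cdot v_i)p_{i-1}$ and $\hat\xi_j'=(p_j\cdot v_j)q_{j+1}$. Also $p_1\cdot v_1=p_0\cdot\hat\zeta_1$ and $q_{L-1}\cdot v_{L-1}=\hat\xi_{L-1}$. For $j\ge2$ and $i\le L-2$, (14) and (15) give
$$
\begin{aligned}
p_j\cdot v_j&=p_{j-1}\cdot\hat\zeta_j+x_j\,p_{j-1}\cdot v_{j-1}+O(C^n/n!),\\
q_i\cdot v_i&=q_{i+1}\cdot\hat\xi_i+x_{i+1}\,q_{i+1}\cdot v_{i+1}+O(C^n/n!).
\end{aligned}
$$
Unrolling these recursions shows that $\hat Y$ solves (13) up to an error $O(C^n/n!)$. Hence $|\hat Y(1)-Y(1,x)|\le C^n/n!$.

The same vectors $v_i$ serve for both histories, and $\hat Y(1)$ is an affine function of the endpoint. Therefore $|\Delta Y(1,x)|\le(C/n)^n$ for $|x|\le1$.

**Step 5: Analytic continuation.** The function $\Delta Y(1,x)=\sum_jD_jx^j$ is entire and bounded by $e^{C(1+|x|)}$. Cauchy's estimates on the circles of radii $1$ and $j$ give, for one constant $C_1$,
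$$
|D_j|\le(C_1/n)^n\quad(j\ge0),\qquad|D_j|\le(C_1/j)^j\quad(j\ge1).
$$
Use the first bound for $j\le n$ and the second for $j>n$. For $|x|\le R:=n/(2C_1)$, this yields $|\Delta Y(1,x)|\le(n+2)2^{-n}$. Theorem 2.6 with $\varepsilon=(n+2)2^{-n}$ concludes. ∎

## C Proofs of Propositions 3.1 and 3.2

### C.1 Proof of Proposition 3.1

The total dimension $\sum_i\dim\mathcal E_i^j$ is at most $m+1$ for $j=0$. From one level to the next, it does not increase if $L=3$ and at most doubles if $L\ge4$. Hence $\sum_i\dim\mathcal K_i^k\le N/16$.

We use the standard Gaussian conditioning argument. Let $\mathcal F_j$ be generated by $U_1^0$, $U_L^0$, and the restrictions $U_i^0|_{\mathcal K_{i-1}^{j-1}}$ and $U_i^{0\top}|_{\mathcal K_i^{j-1}}$ for $2\le i\le L-1$. The spaces $\mathcal K_i^j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the blocks of these $U_i^0$ from $(\mathcal K_{i-1}^{j-1})^\perp$ to $(\mathcal K_i^{j-1})^\perp$ have independent $\mathcal N(0,1/N)$ entries. This follows by induction: passing to $\mathcal F_{j+1}$ reveals some of their rows and columns, in $\mathcal F_j$-measurable orthonormal bases.

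The map in Definition 2.7, projected onto $(\mathcal K_i^j)^\perp$, is therefore conditionally Gaussian. It has at least $15N/16$ rows and at most $N/16$ columns.

For a standard Gaussian $p\times q$ matrix with $p\ge q$, all singular values lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). With $t=\sqrt N/5$, our map has smallest singular value at least $1/2$. The same result gives $\|\theta_0\|\le3$ and $\|U_L^0\|\ge1/2$. A union bound over $i$ and $j$ concludes. ∎

### C.2 Proof of Proposition 3.2

We use the antipodal argument of DeVore et al. (1989). Let $\mathbb S$ be the sphere of $L^2$-radius $c_1d^{-r}$ in $\operatorname{span}\{\cos(\pi js):0\le j\le d\}$. On $\mathbb S$ we have $\|\varphi\|_{H^r}\le Cc_1$. Set
$$
b_\varphi=K^{-1}(\cos\varphi,\sin\varphi,0,\dots,0).
$$
While $\|\theta\|\le4$, equation (2) gives $\|\theta'\|\le4^{L-1}/K\le1/4$. So for a small constant $c_1$, every $b_\varphi$ is admissible and $|\varphi|\le1$.

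By the Borsuk–Ulam theorem and injectivity, some $b_\varphi$ and $b_{-\varphi}$ have the same endpoint. Their distance is $2K^{-1}\|\sin\varphi\|_{L^2}\ge cd^{-r}$. ∎

## D Proof of Theorem 3.3

The upper bounds follow from Proposition 3.1 and Theorem 2.8, with $n\asymp N$ if $L=3$ and $n\asymp\log N$ if $L\ge4$. The lower bounds follow from Proposition 3.2. For $L\ge4$, take the identity map.

**Depth three.** Write $(U_1,U_2,U_3)=(W,V,u^\top)$. The classical conservation laws are
$$
\mathbf h_1=V^\top V-WW^\top,\qquad\mathbf h_2=VV^\top-uu^\top .
$$
Their spectra are almost surely disjoint. Indeed, the resultant of their characteristic polynomials is a polynomial in $\theta_0$. It is nonzero when $W=0$, $u=(1,\dots,1)$ and $V$ is diagonal with distinct positive entries. The Sylvester equation
$$
\mathbf h_2V-V\mathbf h_1=(VW)W^\top-u(V^\top u)^\top
$$
then determines $V$ from $(u,W,VW,V^\top u)$. We may take $d=2N(m+1)$.

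**Two layers, or orthogonal layers.** Let $U_i^0$ be a multiple of the orthogonal matrix $O_i$ for $2\le i\le L-1$. Set $F_0=\mathbb R^m$, $F_L=\mathbb R$, and
$$
F_1=\operatorname{range}U_1^0+\operatorname{range}(O_2^\top\cdots O_{L-1}^\top U_L^{0\top}),\qquad F_i=O_iF_{i-1}\quad(2\le i\le L-1).
$$
On the affine space $\theta_0+\bigoplus_iF_i\otimes F_{i-1}$ we have $p_i,q_i\in F_i$. This space is thus invariant under (2). We may take $d=L(m+1)^2$. ∎

## E Proof of Theorem 3.4

Keep the notation of Appendix D, and set $S=|u|^2$, $T=W^\top W$ and $Q=T+S\,\mathrm{Id}$. Under a control $a$,
$$
\dot W=V^\top ua^\top,\quad\dot V=u(Wa)^\top,\quad\dot u=VWa,\quad\dot S=2a\cdot z,\quad\dot T=az^\top+za^\top. \tag{16}
$$
Since $VV^\top=\mathbf h_2+uu^\top$, we get
$$
\|\theta(t)\|^2\le C\|\theta(0)\|^2+C\int_0^t|a||z|. \tag{17}
$$
In particular, two parameters with the same future have solutions defined on the same intervals.

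Steps 1 and 2 adapt two classical devices of integrable systems: Lax matrices of Garnier type and the Lenard recursion.

**Step 1: A Lax equation.** Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\mathbf h_2$, with orthonormal eigenvectors $e_i$. Put $\psi_i=(u\cdot e_i,\ (VW)^\top e_i)\in\mathbb R\oplus\mathbb R^m$. From (16), $\frac d{dt}(VW)=\mathbf h_2ua^\top+ua^\top Q$. Hence
$$
\dot\psi_i=\mathcal L(\mu_i)\psi_i,\qquad\mathcal L(\lambda)=\begin{pmatrix}0&a^\top\\(\lambda+Q)a&0\end{pmatrix}.
$$
Define
$$
\mathcal W_\theta(\lambda)=\sum_i\frac{\psi_i\psi_i^\top}{\lambda-\mu_i}+\begin{pmatrix}-1&0\\0&\lambda+T\end{pmatrix}=:\begin{pmatrix}\alpha&y^\top\\y&\Gamma\end{pmatrix}.
$$
The first column of $\sum_i\psi_i\psi_i^\top$ is $(S,z)$. Applying $X\mapsto\dot X-\mathcal LX-X\mathcal L^\top$ to the two summands of $\mathcal W$ gives, respectively, minus and plus
$$
\begin{pmatrix}0&Sa^\top\\Sa&az^\top+za^\top\end{pmatrix}.
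$$
Therefore
$$
\dot{\mathcal W}=\mathcal L\mathcal W+\mathcal W\mathcal L^\top,\qquad\mathcal W_{\theta_b(1)}=\Phi\,\mathcal W_{\theta_0}\Phi^\top, \tag{18}
$$
where $\Phi(\lambda)$ is the propagator of $\mathcal L(\lambda)$ over $[0,1]$ for $a=b$. It is entire, has determinant one, and $\|\Phi(\lambda)^{\pm1}\|\le e^{C(1+|\lambda|)}$.

Let $o=(1,0)$. After multiplying the last $m$ coordinates by $1/x$, the equation with matrix $\mathcal L(x^2)$ becomes a test system, with
$$
\nu=o,\qquad A=0,\qquad B=Qb\,o^\top. \tag{19}
$$

**Step 2: What the future determines.** Let $\theta,\tilde\theta$ have the same future. Let $\mathcal O$ be the set of pairs obtained from them by a common control, and assume that $z$ does not vanish identically on $\mathcal O$. We claim that, on $\mathcal O$,
$$
\tilde Q=Q+c_0\,\mathrm{Id},\qquad\mathcal W_{\tilde\theta}(\lambda)=\gamma(\lambda)\,\mathcal W_\theta(\lambda+c_0), \tag{20}
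$$
for a fixed $c_0\in\mathbb R$ and a fixed scalar rational function $\gamma$ with $\gamma(\infty)=1$.

Let $\partial_a$ be the derivative along the constant control $a$. If a smooth function vanishes on $\mathcal O$, so do its derivatives $\partial_a$. If all these derivatives vanish on $\mathcal O$, the function is constant there. In particular $\Delta Q$ is constant, by (16).

Equation (18) reads
$$
\partial_a\alpha=2a\cdot y,\qquad\partial_ay=\big(\Gamma+\alpha(\lambda+Q)\big)a,\qquad\partial_a\Gamma=(\lambda+Q)ay^\top+ya^\top(\lambda+Q). \tag{21}
$$
Together with $a\cdot(\partial_aQ)a=4|a|^2a\cdot z$, this implies
$$
\partial_a^2(a\cdot y)=4\big(a\cdot(\lambda+Q)a\big)(a\cdot y)+4\alpha|a|^2(a\cdot z). \tag{22}
$$
At infinity, $\alpha=-1+O(1/\lambda)$ and $y=z/\lambda+O(1/\lambda^2)$. Subtract the coefficients of $1/\lambda$ in (22) for the two parameters. This shows that the polynomial $(a\cdot\Delta Q\,a)(a\cdot z)$ is divisible by $|a|^2$, which is irreducible over $\mathbb R$ since $m\ge2$. At a point where $z\ne0$, this forces $\Delta Q=c_0\mathrm{Id}$.

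Define $\gamma(\lambda)=\tilde\alpha(\lambda)/\alpha(\lambda+c_0)$ at the initial pair. The difference $\mathcal W_{\tilde\theta}(\lambda)-\gamma(\lambda)\mathcal W_\theta(\lambda+c_0)$ satisfies (21) and (22) on $\mathcal O$, with $\tilde Q$ in place of $Q$. Expand its first two blocks as $\sum_{j\ge0}\alpha_j\lambda^{-j}$ and $\sum_{j\ge0}y_j\lambda^{-j}$. We have $\alpha_0=0$ and $y_0=0$, and every $\alpha_j$ vanishes at the initial pair.

If $\alpha_j$ and $y_j$ vanish on $\mathcal O$, then (22) gives $y_{j+1}=0$. By (21), $\alpha_{j+1}$ is then constant, hence zero. So both blocks vanish, and the second equation of (21) shows that the third block vanishes too. This proves (20).

**Step 3: The sets $\mathcal T_N$.** Let $g(\lambda)=\frac12(1-\sqrt{1-4/\lambda})$. By the Marchenko–Pastur theorem, $N^{-1}\operatorname{tr}(\lambda-VV^\top)^{-1}\to g(\lambda)$ at a Gaussian initialization. The matrices $u,V,W$ are independent. The Sherman–Morrison formula and concentration of Gaussian quadratic forms therefore give, in probability,
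$$
\mathcal W_{\theta_0}(\lambda)\to\mathcal W_\infty(\lambda):=\frac1{1+g}\begin{pmatrix}-1&0\\0&h\,\mathrm{Id}\end{pmatrix},\qquad h=\lambda(1+g)^2=\frac{5\lambda-2-3\sqrt{\lambda(\lambda-4)}}2 .
$$
When $\|\theta_0\|\le3$, the difference is holomorphic and uniformly bounded on $|\lambda|\ge10$. The convergence is thus uniform on $|\lambda|\ge20$.

Let $\mathcal T_N$ be the set of initializations such that:

- $\theta_0$ is $\lfloor cN\rfloor$-expanding, with $c$ allowed by Proposition 3.1;
- $\sup_{|\lambda|\ge20}\|\mathcal W_{\theta_0}-\mathcal W_\infty\|\le\varepsilon_N'$, where $\varepsilon'_N\to0$ slowly enough;
- $z\ne0$, $\mu_1>0$, and $\mathbf h_1,\mathbf h_2$ have simple spectra;
- $u^\top$ annihilates no eigenvector of $\mathbf h_2$, and $W^\top$ none of $\mathbf h_1$.

The last two conditions hold almost surely for $N\ge2$. Indeed, $z$ and the discriminants are nonzero polynomials, and $\mathbf h_2$ is positive on $u^\perp$ when $V$ is invertible. An annihilated eigenvector would be an eigenvector of $VV^\top$ or $V^\top V$, and those are independent of $u$ and $W$. Hence $\mathbb P(\mathcal T_N)\to1$. Rewinding to $\theta_0$, where $z\ne0$, shows that Step 2 applies to the endpoints in the theorem.

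**Step 4: Proof of (i).** Consider a sequence of instances with $N\to\infty$. It suffices to show that $\|\Delta b\|_{L^2}\to0$ along a subsequence. We have $|c_0|\le C$. By Montel's theorem we may assume that $c_0\to c_*$, and that $\Phi\to\Phi_*$ and $\tilde\Phi\to\tilde\Phi_*$ locally uniformly.

Put $\Lambda(\lambda)=\tilde\Phi_*(\lambda)^{-1}\Phi_*(\lambda+c_*)$. For real $\lambda\ge C$, $\gamma(\lambda)$ is positive by its definition. By (18) and (20),
$$
\gamma(\lambda)^{m+1}=\det\mathcal W_{\tilde\theta_0}(\lambda)/\det\mathcal W_{\theta_0}(\lambda+c_0).
$$
So $\gamma$ converges on this half-line to some $\gamma_*>0$, and
$$
\mathcal W_\infty(\lambda)=\gamma_*(\lambda)\,\Lambda(\lambda)\mathcal W_\infty(\lambda+c_*)\Lambda(\lambda)^\top .
$$
Divide the second diagonal entry by the first. This expresses $h(\lambda)$ as a fractional linear function of $h(\lambda+c_*)$ with entire coefficients, and the identity extends to the upper half-plane. Since $h$ is branched exactly at $0$ and $4$, we must have $\{0,4\}\subset\{-c_*,4-c_*\}$. Thus $c_*=0$ and $\gamma_*=1$.

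We now have
$$
\tilde\Phi_*\operatorname{diag}(-1,h\,\mathrm{Id})\tilde\Phi_*^\top=\Phi_*\operatorname{diag}(-1,h\,\mathrm{Id})\Phi_*^\top .
$$
As $h$ is not a ratio of entire functions, the terms without $h$ agree. Hence $\tilde\Phi_*o=\pm\Phi_*o$, with a constant sign. By (6) and (19), both vectors have a positive first coordinate for large real $\lambda$, so the sign is $+$. Thus, for each fixed $R$, the test systems (19) satisfy $\Delta Y(1,x)\to0$ uniformly on $1\le|x|\le R$.

It remains to check (3). Let $\theta^\sharp(s)$ be obtained by rewinding $\theta_b(1)$ along $\tilde b$. Its predictor is $\tilde z(s)$, so $\|\theta^\sharp\|\le C$ by (17). Gronwall's lemma gives $\|\theta^\sharp(s)-\theta_b(s)\|\le C\int_s^1|\Delta b|$, and (20) gives $\tilde Q=Q^\sharp+c_0\mathrm{Id}$. So (3) holds for every $\varepsilon\ge|c_0|$.

Theorem 2.6 now gives $\limsup\|\Delta b\|_{L^2}\le CR^{-r}$ for every large $R$. This proves (i).

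**Step 5: Proof of (ii).** The two endpoints $\theta,\tilde\theta$ now share $\mathbf h_1$ and $\mathbf h_2$. The vectors $\psi_i$ solve linear equations from nonzero initial values, so they never vanish.

Suppose $c_0>0$, and let $\lambda\downarrow\mu_1$ in (20). The matrix $\mathcal W_\theta(\lambda+c_0)$ stays bounded, and its block $\Gamma$ is at least $\mu_1\mathrm{Id}$. The matrix $\mathcal W_{\tilde\theta}(\lambda)$ has a pole, so $|\gamma|\to\infty$. Then all $m\ge2$ eigenvalues of $\tilde\Gamma$ are unbounded, although the residue has rank one. This is impossible. By symmetry, $c_0=0$.

The function $\det\mathcal W$ is conserved by (18), so $\gamma=1$. Hence $\tilde T=T$ and, taking residues, $\tilde\psi_i=\pm\psi_i$.

By (i) and Gronwall's lemma, the propagators of $\mathcal L(\lambda)$ along the two histories differ by $O(\varepsilon_N)$ for $|\lambda|\le9$, and their inverses are bounded. For large $N$, all the signs are therefore $+$. So $\tilde u=u$, $\tilde V\tilde W=VW$ and $\tilde V\tilde V^\top=VV^\top$.

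The matrices $[W,V^\top]$ and $[\tilde W,\tilde V^\top]$ thus have the same Gram matrix. The second is the first multiplied on the left by an orthogonal matrix $O$. This matrix commutes with $\mathbf h_1$, so $Oe=\pm e$ whenever $\mathbf h_1e=\mu e$.

From (16), $\frac d{dt}(V^\top u)=\mathbf h_1Wa+WQa$. Hence the nonzero vector $(e\cdot V^\top u,\ W^\top e)$ solves the linear equation with matrix $\mathcal L(\mu)^\top$. The same comparison of propagators excludes $Oe=-e$. So $O=\mathrm{Id}$ and $\tilde\theta=\theta$.

Theorem 2.8 gives $\|\Delta b\|_{L^2}\le CN^{-r}$. For the finitely many small $N$ excluded above, take $\mathcal T_N=\emptyset$. ∎
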